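# Target-Independent Kernels and the Inverse Matroid Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse matroid problem asks for the least $\ell_1$ change of the weights that makes a target base optimal. Dell'Amico, Maffioli and Malucelli solve it by a greedy scan of the ground set in the *base-matroid*. We determine how far the ground set can be reduced before the target is known. In rank $n$, preserving the optimal value for every target requires exactly $n(n+1)/2$ elements in the worst case. Now allow a relative error $\varepsilon\le 10^{-3}$ in these values, and let the retained elements carry multiplicities. Up to polylogarithmic factors, the worst-case number is then $\min\{n/\varepsilon^2,\,n^2\}$ for general matroids and $\min\{n/\varepsilon^2,\,n^{4/3}/\varepsilon^{2/3},\,n^2\}$ for graphic matroids. The last two lower bounds use only weights 0 and 1, and they apply to the length of any encoding that serves all targets.

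**Key words:** Matroids, Inverse Optimization, Lower Bounds, Sparsification

## 1 Introduction

We study *kernels* for the inverse matroid problem. A kernel is a part of the ground set, chosen once, from which the optimal value can be recovered for any target base.

Let $M$ be a weighted matroid with $m$ elements and rank $n$. For a base $B$, let $I(B)$ be the least total absolute change of the weights that makes $B$ a base of maximum weight. Dell'Amico, Maffioli and Malucelli [9] compute $I(B)$ by optimizing over the base-matroid $M_B$. This takes $O(mn+n^3+m\varphi)$ time, where $\varphi$ is the cost of finding a fundamental circuit. The direct problem has an obvious kernel of $n$ elements, namely an optimal base. The base-matroid changes with the target, so it is less clear how far $m$ can be reduced in the inverse problem.

Section 2 shows that $m$ can be reduced to $n(n+1)/2$ and no further. Section 3 constructs smaller kernels when a relative error $\varepsilon$ in $I(B)$ is tolerated and elements may have multiplicities. Section 4 proves matching lower bounds, which also hold for arbitrary encodings. The table gives the worst-case sizes for large $n$ and $\varepsilon\le10^{-3}$, up to powers of $\log n$.

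| error | general or binary matroids | graphic matroids |
|---|---|---|
| $\varepsilon\ge n^{-1/4}$ | $n/\varepsilon^2$ | $n/\varepsilon^2$ |
| $n^{-1/2}\le\varepsilon\le n^{-1/4}$ | $n/\varepsilon^2$ | $n^{4/3}/\varepsilon^{2/3}$ |
| $n^{-1}\le\varepsilon\le n^{-1/2}$ | $n^2$ | $n^{4/3}/\varepsilon^{2/3}$ |
| $\varepsilon\le n^{-1}$ | $n^2$ | $n^2$ |

The algorithms for inverse spanning tree and matroid problems in [1, 6, 9, 11] treat one instance at a time. The work closest to ours is on sparsification. Nagamochi and Ibaraki [18] preserve all cuts of size at most $U$ exactly, using $nU$ edges. All cuts can be approximated with $O(n/\varepsilon^2)$ weighted edges [4, 5], and Quanrud [19] gives a matroid version with logarithmic overhead. Andoni et al. [2] prove that $\Omega(n/\varepsilon^2)$ bits are needed to approximate all cuts when $\varepsilon\ge n^{-1/2}$ (see also [7]). They also show that about $n/\varepsilon$ bits are necessary and sufficient for one fixed cut.

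These results do not settle our question. The first lower bound of [2] uses cuts with about $\varepsilon^{-4}$ edges, whereas a target tree cannot distinguish cut sizes above $n$. At $\varepsilon=n^{-1/2}$, for instance, the quoted bounds point only to the range between $n^{3/2}$ and $n^2$. The answer is $n^{5/3}$. To reach it we prove that the cuts of size at most $U$ in a multigraph can all be approximated with about $n(U/\varepsilon^2)^{1/3}$ weighted edges. For $\varepsilon^{-1}\ll U\ll\varepsilon^{-4}$ this improves on both $nU$ and $n/\varepsilon^2$. We know of no earlier bound of this form.

## 2 Kernels

Let $M$ be a matroid on $E$ with rank function $r$, closure operator $\sigma$ and rank $n\ge2$. Let $c:E\to\mathbb R_+$ be a weighting. Loops play no role, so we assume there are none. Fix an order $e_1,\dots,e_m$ of $E$ whose weights satisfy $c_1\ge\dots\ge c_m$, and put $c_{m+1}=0$. The sets $E_i=\{e_1,\dots,e_i\}$ are called *prefixes*.

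For a base $B$ and $e\in E$, let $\gamma(e)$ be the minimal subset of $B$ that spans $e$. In particular, $\gamma(e)=\{e\}$ for $e\in B$. We use two results of [9].

**(F1)** [9, Theorems 2.1 and 3.1] The independent sets of the base-matroid $M_B$ are the sets $S\subseteq E$ that admit an injection $a:S\to B$ with $a(e)\in\gamma(e)$ for all $e\in S$.

**(F2)** [9, Section 4] If $B_G$ is the base of $M_B$ found by the greedy algorithm, then $I(B)=c(B_G)-c(B)$.

We write $r_B$ for the rank function of $M_B$. The greedy algorithm always scans elements in the fixed order.

**Definition 2.1** *Let $\mu:E\to\{0,1,2,\dots\}$. For a base $B$, form the instance consisting of $B$ and of $\mu(e)$ parallel copies of each $e\notin B$, all of weight $c_e$. Let $I^\mu(B)$ be the optimal value of its inverse problem with target $B$. We call $\mu$ an* $\varepsilon$-kernel *if*
$$|I^\mu(B)-I(B)|\le\varepsilon I(B)\qquad\text{for every base } B \text{ of } M.$$
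*Its* size *is the number of elements with $\mu(e)>0$.*

**Theorem 2.1** *Every weighted matroid of rank $n$ has a set $K$ of at most $n(n+1)/2$ elements such that $B_G\subseteq K$ for every target $B$. The indicator function of $K$ is a 0-kernel. For every $n$ there is a weighted graphic matroid of rank $n$, with parallel edges, that has no smaller 0-kernel.*

Once $K$ is known, the algorithm of [9] can be run on $K\cup B$. It then finds $B_G$ and $I(B)$ in $O(n^3+n^2\varphi)$ time, whatever the value of $m$. We prove the theorem in Section 2.2, after three properties that are used throughout.

### 2.1 General properties

**Property 2.1** *For every $H\subseteq E$,*
$$r_B(H)=\min_{X\subseteq B}\ \bigl(|X|+|H\setminus\sigma(X)|\bigr),\tag{1}$$
*and some minimizer contains $B\cap H$.*

Proof. By (F1), $r_B(H)$ is the matching number of the bipartite graph that joins each $e\in H$ to the members of $\gamma(e)$. Consider a vertex cover whose part on the side of $B$ is $X$. It must contain the elements $e\in H$ with $\gamma(e)\not\subseteq X$, and it needs no others. These are the elements of $H\setminus\sigma(X)$, so König's theorem gives (1).

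Adding an element of $(B\cap H)\setminus X$ to $X$ raises the first term by one and lowers the second by at least one. □

**Property 2.2** *For every $\mu$ and every base $B$,*
$$I^\mu(B)=\sum_{i=1}^m(c_i-c_{i+1})\min_{B\cap E_i\subseteq X\subseteq B}\Bigl(|X\setminus E_i|+\min\{n,\ \mu(E_i\setminus\sigma(X))\}\Bigr).\tag{2}$$
*The choice $\mu\equiv1$ gives $I(B)$.*

Proof. The greedy base satisfies $|B_G\cap E_i|=r_B(E_i)$. Summation by parts in (F2) gives
$$I(B)=\sum_i(c_i-c_{i+1})\bigl(r_B(E_i)-|B\cap E_i|\bigr).$$
Apply this identity and Property 2.1 to the instance of Definition 2.1, with the copies of each element listed consecutively. When $X\supseteq B\cap E_i$, the set $E_i\setminus\sigma(X)$ contains no element of $B$. We obtain (2) without the truncation at $n$. The truncation does not alter the minimum over $X$, because $X=B$ already gives a value of at most $n$. □

Thus the inverse problem depends only on the numbers $\min\{n,|H\setminus F|\}$, where $H$ is a prefix and $F$ is closed. To control these numbers we use a matroid form of the forest decomposition of [18].

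**Definition 2.2** *The* layers *of $A\subseteq E$ are the sets $T_1,T_2,\dots$, where $T_j$ is the maximal independent set of $M$ that the greedy algorithm selects from $A\setminus(T_1\cup\dots\cup T_{j-1})$.*

**Property 2.3** *Let $e\in A\setminus(T_1\cup\dots\cup T_k)$ and $j\le k$. Then $e$ is spanned by the elements of $T_j$ that precede it. If $F$ is closed and $e\notin F$, at least one of these elements lies outside $F$.*

Proof. The element $e$ was scanned and rejected when $T_j$ was built, which gives the first assertion. If all these elements were in $F$, then $e$ would be in $\sigma(F)=F$. □

### 2.2 Proof of Theorem 2.1

*Upper bound.* Take the layers of $E$. For $j=1,\dots,n$, put into $K$ the first $n+1-j$ elements of $T_j$, or all of $T_j$ if it has fewer. Then $|K|\le n(n+1)/2$.

Fix a target $B$ and an element $e\notin K$. Let $T_j$ be the layer of $e$, so that $j\ge2$. Let $H$ be the set of elements that precede $e$. The element $e$ and its predecessors in $T_j$ form an independent set of at least $n+2-j$ elements. By Property 2.3, this set is spanned by $T_1\cap H$. Hence
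$$|T_1\cap H|\ge n+2-j.$$

Let $X$ attain the minimum in (1) for $H$, and put $F=\sigma(X)$. If $e\in F$, then (1) gives $r_B(H\cup\{e\})=r_B(H)$. If $e\notin F$, then each of $T_2,\dots,T_{j-1}$ meets $H\setminus F$. Since $|X|=r(F)\ge|T_1\cap H\cap F|$, we get
$$r_B(H)=|X|+|H\setminus F|\ \ge\ |T_1\cap H|+(j-2)\ \ge\ n,$$
so $H$ spans $M_B$. In both cases the greedy algorithm rejects $e$. Therefore $B_G\subseteq K$.

By (F1), the base-matroid of the restriction of $M$ to $K\cup B$ is the restriction of $M_B$ to that set. It contains $B_G$, so by (F2) the optimal value is unchanged.

*Lower bound.* Take vertices $0,1,\dots,n$ and a path $0,n,n-1,\dots,1$ whose edges have weight zero. For each $j\ge1$, add a class $P_j$ of $n+1-j$ parallel edges between $0$ and $j$. Give these $n(n+1)/2$ edges positive weights that are linearly independent over $\mathbb Q$, with every edge of $P_j$ heavier than every edge of $P_{j+1}$.

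Fix $j$. Let $B$ consist of one edge from each of $P_1,\dots,P_{j-1}$ and the $n+1-j$ edges of the path $0,n,\dots,j$. For an edge of an earlier class, $\gamma$ is the single member of that class in $B$. For an edge of $P_j$, $\gamma$ is the path $0,n,\dots,j$. By (F1), the greedy algorithm accepts all of $P_j$.

Consequently, the weight of each $e\in P_j$ has coefficient one in $I(B)=c(B_G)-c(B)$. On the other hand, (F2) shows that $I^\mu(B)$ is an integer combination of the weights of $B$ and of the support of $\mu$. Linear independence forces $\mu(e)>0$ in any 0-kernel. This holds for all $j$ and all $e\in P_j$. □

## 3 A construction of approximate kernels

**Theorem 3.1** *Let $0<\varepsilon\le1$. Every weighted matroid of rank $n$ has an $\varepsilon$-kernel of size $O(n\varepsilon^{-2}\log^4n)$. Every weighted graphic matroid of rank $n$ has one of size $O(n^{4/3}\varepsilon^{-2/3}\log^4n)$.*

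All terms in (2) are non-negative. Hence Theorem 3.1 follows from the case $U=n$ of the next statement.

**Theorem 3.2** *Let $U\ge1$ be an integer, let $0<\varepsilon\le1$, and put $\lambda=\lceil\log_2(2nU)\rceil$. There is a function $\mu:E\to\{0,1,2,\dots\}$ such that*
$$\bigl|\min\{U,\mu(H\setminus F)\}-\min\{U,|H\setminus F|\}\bigr|\le\varepsilon\min\{U,|H\setminus F|\}\tag{3}$$
*for every prefix $H$ and every closed set $F$. Its support can be taken to have size $O(n\varepsilon^{-2}\lambda^4)$. If $M$ is graphic, it can instead be taken to have size $O(n(U/\varepsilon^2)^{1/3}\lambda^4)$.*

The complement of a cut in a graph is a closed set. Taking $H=E$ therefore gives the statement about cuts in the introduction.

The construction keeps a few layers, discards at least half of the other elements, doubles the multiplicities of the survivors, and repeats. We analyse one round for general matroids in Section 3.1 and for graphs in Section 3.2. Section 3.3 combines the rounds.

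### 3.1 One round

Fix $A\subseteq E$ with $|A|\le nU$, and an integer $k\ge1$. Let $T_1,\dots,T_k$ be the first $k$ layers of $A$. Put $W=T_1\cup\dots\cup T_k$ and $R=A\setminus W$. For a prefix $H$ and a closed set $F$, define
$$u_i=|(T_i\cap H)\setminus F|,\qquad u=u_1+\dots+u_k,\qquad Q=(R\cap H)\setminus F.$$
Call a non-empty set $Q$ of this form a *trace*. Its *order* is the least value of $\lfloor u/k\rfloor$ over all pairs $(H,F)$ that produce it. By Property 2.3, the order is at least one.

The following count is in the spirit of those for cuts and quotients in [10, 12, 19].

**Property 3.1** *There are at most $2^{4\alpha\lambda}$ traces of order $\alpha$.*

Proof. Take a pair $(H,F)$ that attains the order of the trace $Q$. Choose $i$ with $u_i\le\alpha$, and put $Y=(T_i\cap H)\setminus F$. Extend $T_i\cap H\cap F$ by a set $J$ to a maximal independent subset of $(T_i\cup R)\cap H\cap F$. Since $T_i\cap H$ spans $R\cap H$, we have $|J|\le|Y|\le\alpha$. Since $F$ is closed,
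$$Q=(R\cap H)\setminus\sigma\bigl(((T_i\cap H)\setminus Y)\cup J\bigr).$$
Thus $Q$ is determined by $A\cap H$, $i$, $Y$ and $J$.

If a trace exists, all $k$ layers are non-empty, so $k\le|A|$. The number of choices is therefore at most $(|A|+1)^{2+2\alpha}\le2^{4\alpha\lambda}$. □

Say that a real random variable $S$ has *parameter* $\tau$ if $\mathbb E\,e^{tS}\le e^{t^2\tau^2/2}$ for all real $t$. Then $\Pr(|S|>a\tau)\le2e^{-a^2/2}$ for all $a>0$. For signs $\chi:R\to\{-1,1\}$, write $\chi(Q)=\sum_{e\in Q}\chi(e)$.

**Property 3.2** *Suppose that $\chi$ is random and that $\chi(Q)$ has parameter $\tau_Q$ for each trace $Q$. Then some outcome satisfies $|\chi(Q)|\le4\tau_Q\sqrt{\alpha\lambda}$ for every $\alpha$ and every trace $Q$ of order $\alpha$.*

Proof. By Property 3.1, the probability that some inequality fails is at most $\sum_{\alpha\ge1}2^{4\alpha\lambda}\cdot2e^{-8\alpha\lambda}<1$. □

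Independent uniform signs have $\tau_Q=\sqrt{|Q|}$. Hence, in every matroid, there are signs such that for all $H$ and $F$,
$$|\chi(Q)|\le4\sqrt{|Q|\,u\lambda/k}\le2(u+|Q|)\sqrt{\lambda/k}.\tag{4}$$

### 3.2 Better signs for graphic matroids

In a graph, the error can be made independent of $|Q|$.

**Property 3.3** *There is an absolute constant $C$ with the following property. If $M$ is graphic, there are signs $\chi$ on $R$ such that, for all $H$ and $F$,*
$$|\chi(Q)|\le C\,(u/k)^{3/2}\lambda^{7/2}.\tag{5}$$

We use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett.

**(F3)** [3] There is an absolute constant $C_0$ with the following property. For any vectors $x_1,\dots,x_N$ of Euclidean norm at most one, there is a distribution of signs $\chi_1,\dots,\chi_N$ under which $\sum_i\chi_i\langle x_i,z\rangle$ has parameter $C_0\|z\|$ for every vector $z$.

Two further ideas are borrowed. One is to describe a cut by its few edges in a tree and then count over intervals of a tree order [13, 17]. The other is to bound discrepancy through tensor products of dyadic decompositions (see [16]). No single tree need be suitable for every cut, so we average over all $k$ layers.

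Proof of Property 3.3. We may assume that the graph is connected, so it has $n+1\le2^\lambda$ vertices. We construct a vector $x_e$ for each $e\in R$ and a vector $z$ for each pair $(H,F)$, such that
$$\langle x_e,z\rangle=\mathbf 1[e\in Q],\qquad\|x_e\|\le6\lambda^{3/2},\qquad\|z\|\le8\lambda^{3/2}u/k.\tag{6}$$
The vectors $x_e$ will not depend on $H$ or $F$.

*Intervals.* Index coordinates by the dyadic subintervals of $\{1,\dots,2^\lambda\}$. Represent a point by the 0/1 vector of the dyadic intervals that contain it. This vector has squared norm $\lambda+1\le2\lambda$.

A union of $t$ disjoint intervals can be partitioned into at most $2\lambda t$ dyadic intervals. Represent it by the 0/1 vector of these pieces. The inner product of the two vectors is one if the point lies in the union, and zero otherwise.

Number the elements of $R$ in the fixed order, and let $q(e)$ represent the position of $e$. The set $R\cap H$ is an initial interval; let $h$ represent it. Then
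$$\langle q(e),h\rangle=\mathbf 1[e\in H],\qquad \|q(e)\|^2\le2\lambda,\qquad\|h\|^2\le2\lambda.$$

*One layer.* Root each component of the forest $T_i$, including isolated vertices, and number all vertices in depth-first preorder. Let $p_i(v)$ represent the position of $v$. For $e=vw\in R$, put $a_{e,i}=p_i(v)-p_i(w)$. Then $\|a_{e,i}\|^2\le4\lambda$.

For $Y\subseteq T_i$, consider the vertices whose path to the root has an odd number of edges in $Y$. They form the symmetric difference of $|Y|$ rooted subtrees. Each subtree is an interval, so this set is a union of at most $|Y|$ disjoint intervals. Let $y_i(Y)$ represent it, so that $\|y_i(Y)\|^2\le2\lambda|Y|$.

By Property 2.3, the ends of each $e\in R$ are joined by a path in $T_i$. The number $\langle a_{e,i},y_i(Y)\rangle^2$ is one if that path has an odd number of edges in $Y$, and zero otherwise.

Let $\mathcal P$ be the partition of the vertices into the components of $F$. Since $F$ is closed, an edge lies outside $F$ exactly when it joins two different parts. For $Z\in\mathcal P$, let $\delta(Z)$ be the cut of $Z$, and put $Y_Z=T_i\cap H\cap\delta(Z)$. Then $\sum_Z|Y_Z|=2u_i$.

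If $e\in R\cap H$, its path in $T_i$ lies within $H$, again by Property 2.3. Hence
$$\langle a_{e,i},y_i(Y_Z)\rangle^2=\mathbf 1[e\in\delta(Z)]\qquad(e\in R\cap H).$$
Define
$$x_{e,i}=a_{e,i}\otimes a_{e,i}\otimes q(e),\qquad z_i=\frac12\sum_{Z\in\mathcal P}y_i(Y_Z)\otimes y_i(Y_Z)\otimes h.$$
An edge outside $F$ belongs to exactly two of the cuts $\delta(Z)$, and an edge of $F$ belongs to none. For $e\notin H$, the last tensor factor contributes zero. Therefore $\langle x_{e,i},z_i\rangle=\mathbf 1[e\in Q]$ for all $e\in R$. The norms satisfy
$$\|x_{e,i}\|\le4\lambda\sqrt{2\lambda},\qquad\|z_i\|\le\frac12\sum_Z2\lambda|Y_Z|\sqrt{2\lambda}=2\lambda\sqrt{2\lambda}\,u_i.$$

*All layers.* Let $\Gamma=\{i:u_i\le2u/k\}$, so that $|\Gamma|\ge k/2$. Put
$$x_e=\frac1{\sqrt k}\,(x_{e,1},\dots,x_{e,k}),\qquad z=\frac{\sqrt k}{|\Gamma|}\,\bigl(\mathbf 1[i\in\Gamma]\,z_i\bigr)_{i=1}^k.$$
Then $\langle x_e,z\rangle$ is the average of $\langle x_{e,i},z_i\rangle$ over $i\in\Gamma$. Moreover, $\|x_e\|\le\max_i\|x_{e,i}\|$ and $\|z\|\le\sqrt2\max_{i\in\Gamma}\|z_i\|$. This proves (6).

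Apply (F3) to the vectors $x_e/(6\lambda^{3/2})$. For a trace $Q$ of order $\alpha$, use a pair $(H,F)$ that attains the order, so that $u/k<\alpha+1\le2\alpha$. By (6), $\chi(Q)$ has parameter $96C_0\lambda^3\alpha$. Property 3.2 now gives signs with
$$|\chi(Q)|\le384\,C_0\,\alpha^{3/2}\lambda^{7/2}$$
for all traces. Every pair $(H,F)$ that produces $Q$ has $u/k\ge\alpha$, and (5) follows. □

### 3.3 Proof of Theorem 3.2

Put $\eta=\varepsilon/(2\lambda)$. For the general bound, take $k=\lceil4\lambda/\eta^2\rceil$. For the graphic bound, take $k=\lceil(C^2U\lambda^7/\eta^2)^{1/3}\rceil$.

Let $A_0$ be the union of the first $U$ layers of $E$, and let $\mu_0$ be its indicator function. If $H\setminus F$ has an element outside $A_0$, then it meets all $U$ layers by Property 2.3. Thus $\mu_0$ satisfies (3) with no error, and $|A_0|\le nU$.

Suppose that $\mu_j$ equals $2^j$ on $A_j$. Round $j$ has three steps.

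1. Split $A_j$ into $W$ and $R$ as in Section 3.1.
2. Choose signs on $R$ that satisfy (4) in the general case, or (5) in the graphic case. Reverse all signs if necessary, so that at most half are positive.
3. Put $\mu_{j+1}=\mu_j+2^j\chi$ on $R$ and $\mu_{j+1}=\mu_j$ elsewhere. Let $A_{j+1}$ be the set of elements with positive sign.

We have $|A_{j+1}|\le|A_j|/2$, so $A_\lambda$ is empty. Let $\mu=\mu_\lambda$. Its support is the union of the sets $W$ from all rounds, and so has at most $\lambda nk$ elements. This gives both size bounds.

It remains to bound the error. Fix $H$, $F$ and $j$, and put $f=\mu_j(H\setminus F)$ and $f'=\mu_{j+1}(H\setminus F)$. Then
$$f\ge2^j(u+|Q|),\qquad f'\ge2^ju,\qquad f'-f=2^j\chi(Q).$$
In the general case, (4) gives $|f'-f|\le\eta f$. In the graphic case with $u<U$, (5) gives
$$|\chi(Q)|\le C\,u\sqrt U\,\lambda^{7/2}k^{-3/2}\le\eta u,$$
and again $|f'-f|\le\eta f$. In the graphic case with $u\ge U$, both $f$ and $f'$ are at least $U$.

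In every case, $\min\{U,f'\}$ lies between $1-\eta$ and $1+\eta$ times $\min\{U,f\}$. Since $(1-\eta)^\lambda\ge1-\varepsilon$ and $(1+\eta)^\lambda\le e^{\varepsilon/2}\le1+\varepsilon$, inequality (3) follows. □

## 4 Lower bounds

We now allow any way of storing the instance. In this section all weights are 0 or 1, and $I_c(B)$ denotes the inverse value under the weighting $c$.

**Definition 4.1** *An* $\varepsilon$-summary *of length $L$ for $M$ consists of a map from the weightings $c\in\{0,1\}^E$ to strings of $L$ bits, and a decoder. The decoder knows $M$. Given the string, any base $B$, and the weights of the elements of $B$, it must return a number within $\varepsilon I_c(B)$ of $I_c(B)$.*

For example, suppose a deterministic one-pass algorithm reads the weights first and the target last. Its memory just before the target arrives is a summary.

**Theorem 4.1** *Let $0<\varepsilon\le10^{-3}$, and let $n$ exceed a suitable absolute constant.*

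*(i) Every $\varepsilon$-summary for the graphic matroid of $K_{n+1}$ has length*
$$\Omega\bigl(\min\{n/\varepsilon^2,\ n^{4/3}/\varepsilon^{2/3},\ n^2\}\bigr).$$

*(ii) There is a binary matroid of rank $n$ with $O(n^2)$ elements, depending on $\varepsilon$, for which every $\varepsilon$-summary has length*
$$\Omega\bigl(\min\{n/\varepsilon^2,\ n^2\}/\log n\bigr).$$

*In each case, there is a 0/1 weighting for which every $\varepsilon$-kernel has size at least the stated bound divided by $O(\log n)$.*

The last assertion follows from (i) and (ii). By (2), multiplicities may be capped at $n$. An element of a kernel, with its weight and multiplicity, then takes $O(\log n)$ bits, and the decoder can compute $I^\mu(B)$ from this list. Theorems 2.1, 3.1 and 4.1 together give the table in the introduction.

We prove (i) and (ii) in Sections 4.1 and 4.2. Both proofs use three observations.

First, call two weightings $c,c'$ *separated* if they agree on some base $B$ for which
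$$|I_c(B)-I_{c'}(B)|>\varepsilon\bigl(I_c(B)+I_{c'}(B)\bigr).$$
Separated weightings must receive different strings. A pairwise separated family $\mathcal C$ therefore forces $L\ge\log_2|\mathcal C|$.

Second, $\{0,1\}^N$ contains at least $e^{N/8}$ vectors at pairwise Hamming distance at least $N/4$. This is the Gilbert–Varshamov argument: by Hoeffding's inequality, a ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube.

The third observation turns a target into a counting query.

**Property 4.1** *Let $H$ be the set of elements of weight one, and let $Y\subseteq B\setminus H$ be non-empty. Suppose that $\gamma(e)\setminus H$ equals $Y$ for exactly $t$ elements $e\in H$, and is empty for all other $e\in H$. Then $I_c(B)=\min\{|Y|,t\}$.*

Proof. By Property 2.2, $I_c(B)$ is the minimum of $|X\setminus H|+|H\setminus\sigma(X)|$ over $B\cap H\subseteq X\subseteq B$. If $X\supseteq Y$, this expression is at least $|Y|$, with equality at $X=(B\cap H)\cup Y$. Otherwise it is at least $t$, with equality at $X=B\cap H$. □

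### 4.1 The inverse spanning tree problem

As in [2], we store information in dense bipartite blocks. Since cut sizes above $n$ cannot be measured, we must read a block using small vertex sets only. The classical argument for the Gale–Berlekamp switching game, applied to a submatrix, shows what such sets can detect.

**Property 4.2** *Let $D\in\{-1,0,1\}^{d\times d}$ have at least $d^2/4$ non-zero entries, and let $1\le s\le d$ be an integer. There is a submatrix with at most $s$ rows and at most $s$ columns whose entries have a sum of absolute value at least $s^{3/2}/28$.*

Proof. By averaging, some $s\times s$ submatrix $D'$ has at least $s^2/4$ non-zero entries.

A sum $S$ of $t$ independent uniform signs, with $1\le t\le s$, has $\mathbb ES^2=t$ and $\mathbb ES^4\le3t^2$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{t/3}\ge\frac t{\sqrt{3s}}.$$
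Apply this to each row of $D'y$, where $y$ is a random sign vector. Some $y$ then satisfies $\|D'y\|_1\ge s^{3/2}/(4\sqrt3)$.

Choose a sign vector $x$ with $x^{\mathsf T}D'y=\|D'y\|_1$. The signs of $x$ and $y$ split $D'$ into four submatrices. One of them has a sum of absolute value at least $s^{3/2}/(16\sqrt3)\ge s^{3/2}/28$. □

Proof of Theorem 4.1(i). Put
$$\kappa=\min\{\varepsilon^{-2},\ (n/\varepsilon^2)^{1/3},\ n\},\qquad d=\lfloor10^{-6}\kappa\rfloor,\qquad s=\lceil(400\varepsilon d)^2\rceil.$$
For large $n$ we have $d\ge1$, and hence $d=\Theta(\kappa)$. The first term in the definition of $\kappa$ gives $(400\varepsilon d)^2\le0.16\,d$, so $s\le d$. The other two terms give
$$4sd\le4d+4\cdot400^2\varepsilon^2d^3\le n/2.\tag{7}$$

*The weightings.* In $K_{n+1}$, choose $g=\lfloor n/(4d+4)\rfloor$ disjoint blocks of $2d+2$ vertices. More than $n/2$ vertices remain; call them *spare*.

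Block $j$ consists of two hubs $a_j,b_j$ and two sides $V_j',V_j''$ of $d$ vertices each. Give weight one to every edge from a hub to a side of its block. Also give weight one to the edges of a bipartite graph $G_j$ between $V_j'$ and $V_j''$. All other edges have weight zero.

Each $G_j$ ranges independently over a family of at least $e^{d^2/8}$ graphs, any two of which differ in at least $d^2/4$ edges. This defines a family $\mathcal C$ of at least $e^{gd^2/8}$ weightings.

*The targets.* For $Z\subseteq V_j'\cup V_j''$, let the spanning tree $B(j,Z)$ consist of:

- the edges $a_jv$ for $v\in Z$, and the edges $b_jv$ for $v\in(V_j'\cup V_j'')\setminus Z$;
- a path $Y$ from $a_j$ to $b_j$ through all the spare vertices;
- for each $i\ne j$, the edge $a_ia_j$ and a fixed spanning tree of block $i$ made of edges from hubs to sides.

All weightings in $\mathcal C$ agree on this tree.

Consider an edge $e$ of weight one. If it joins $Z\cup\{a_j\}$ to the rest of block $j$, the zero-weight edges of $\gamma(e)$ are exactly those of $Y$. Otherwise $\gamma(e)$ has no zero-weight edge. There are $2d+|\delta_{G_j}(Z)|$ edges of the first kind. For $|Z|\le2s$ this number is at most $4sd$, which is at most $|Y|$ by (7). Property 4.1 gives
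$$I_c(B(j,Z))=2d+|\delta_{G_j}(Z)|\le4sd\qquad(|Z|\le2s).\tag{8}$$

*Separation.* Take distinct $c,c'\in\mathcal C$, and a block $j$ in which their graphs $G$ and $G'$ differ. Apply Property 4.2 to the difference of the two bipartite adjacency matrices. We obtain $Z'\subseteq V_j'$ and $Z''\subseteq V_j''$, each of size at most $s$, such that the numbers of edges between them satisfy
$$|e_G(Z',Z'')-e_{G'}(Z',Z'')|\ge s^{3/2}/28.$$
In every graph,
$$2e(Z',Z'')=|\delta(Z')|+|\delta(Z'')|-|\delta(Z'\cup Z'')|.\tag{9}$$
Hence for some $Z\in\{Z',Z'',Z'\cup Z''\}$, the values (8) under $c$ and $c'$ differ by at least
$$\frac{s^{3/2}}{42}\ge\frac{400\,\varepsilon sd}{42}>8\varepsilon sd.$$
Their sum is at most $8sd$, so $c$ and $c'$ are separated. Therefore $L\ge gd^2/8=\Omega(nd)=\Omega(n\kappa)$. □

The same instances give a bound for randomized summaries that only have to answer each fixed target with probability $9/10$. The argument follows the fixed-cut bound of [2]. Take $s=1$ and $d=\lfloor\min\{1/\varepsilon,n\}/16\rfloor$, and let the graphs $G_j$ be arbitrary. The values (8) are integers and the permitted error is at most $1/4$, so rounding recovers them. By (9), three targets reveal any chosen edge with probability at least $7/10$. The lower bound for the indexing problem [14] then gives
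$$L=\Omega(gd^2)=\Omega(\min\{n/\varepsilon,\ n^2\}).\tag{10}$$
In particular, exact answers need $\Omega(n^2)$ bits even under this weaker requirement.

### 4.2 Binary matroids

We now show that the saving of Section 3.2 does not extend to binary matroids. Our use of Fourier coefficients is related to the lower bound for subspace sketches in [15].

Proof of Theorem 4.1(ii). Let $N=2^t$ be the largest power of two not exceeding $\min\{\varepsilon^{-2},n\}/200$. For large $n$ we have $N\ge2$. Put $g=\lfloor n/(2t)\rfloor$ and $\ell=n-gt$, so that $\ell\ge n/2\ge N$. Write
$$\mathbb F_2^n=V_1\oplus\dots\oplus V_g\oplus\langle z_1,\dots,z_\ell\rangle,\qquad\dim V_j=t,$$
and put $z=z_1+\dots+z_\ell$.

*The weightings.* The matroid contains $z_1,\dots,z_\ell$, all of weight zero. For each $j$ and each non-zero $v\in V_j$, it contains three more elements:

- a *fixed* copy of $v$, of weight one;
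- a second copy of $v$, of weight $x_v\in\{0,1\}$;
- the vector $v+z$, of weight zero.

The rank is $n$, and there are $O(n^2)$ elements. For each $j$ independently, let $(x_v)_{v\in V_j\setminus\{0\}}$ range over at least $e^{(N-1)/8}$ vectors at pairwise distance at least $(N-1)/4$.

*The targets.* Let $f$ be a non-zero linear functional on $V_j$, and choose $v_0\in V_j$ with $f(v_0)=1$. The base $B(j,f)$ consists of
$$Y=\{z_1,\dots,z_\ell,\ v_0+z\}$$
together with fixed copies that form bases of $\ker f$ and of each $V_i$ with $i\ne j$. Its weights do not depend on $x$.

If $v\in V_j$ and $f(v)=1$, then $v=(v+v_0)+(v_0+z)+z$ with $v+v_0\in\ker f$. So the expansion of $v$ in this base uses all of $Y$. The expansions of the other elements of weight one avoid $Y$. Property 4.1 gives
$$I_c(B(j,f))=\frac N2+\sum_{v:\,f(v)=1}x_v\le N.\tag{11}$$

*Separation.* Suppose two weightings differ in $V_j$. Put $D_v=x_v-x_v'$ for $v\ne0$, and $\Delta(f)=\sum_{f(v)=1}D_v$. Then
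$$2\Delta(f)=\sum_{v\ne0}D_v\bigl(1-(-1)^{f(v)}\bigr).$$
Average over all linear functionals $f$ on $V_j$. Orthogonality of characters gives
$$4\,\mathbb E\,\Delta(f)^2=\Bigl(\sum_vD_v\Bigr)^2+\sum_vD_v^2\ge\frac{N-1}4\ge\frac N8.$$
Thus some $f$ has $|\Delta(f)|\ge\sqrt{N/32}$, and this $f$ is necessarily non-zero. Since $N\le\varepsilon^{-2}/200$, we have $\sqrt{N/32}>2\varepsilon N$. By (11), the two weightings are separated. Therefore $L\ge g(N-1)/8=\Omega(nN/\log n)$. □

## 5 Conclusions

Preprocessing that does not know the target can reduce the input of the base-matroid algorithm to $n(n+1)/2$ elements besides the target itself, and this number is optimal. When a small relative error in the optimal value is allowed, graphic matroids behave differently from binary ones. The graphic bound has an intermediate range of order $n^{4/3}/\varepsilon^{2/3}$, which arises because the $n$ edges of a target can measure only cuts of size at most $n$.

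Our bounds concern the size of what must be retained. They are not lower bounds on the time needed to solve a single instance. Also, the approximate kernels preserve optimal values; we do not claim that they yield a feasible perturbation for the whole matroid.

Two questions remain open. One is to determine the logarithmic factors in Theorems 3.1 and 4.1. The other concerns randomized summaries of a graph that need only answer one fixed target. Their optimal length lies between (10) and the bound given by our kernels.
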